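# Minimizing Age of Information over Heterogeneous Parallel Servers: Strong NP-Hardness and an Efficient Approximation Scheme under a Third-Moment Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source that generates status updates at will and has several non-preemptive servers must decide when to transmit and which servers to use. Existing analyses evaluate particular rules, such as zero-wait or freezing with a fixed priority, mostly for two servers. We study the optimum over all causal policies in discrete time, for any number of servers with independent, differently distributed service times and immediate acknowledgments. We assume that each service time satisfies $\mathbb E[T^3]\le\kappa\,\mathbb E[T]^3$. For every $\varepsilon>0$, we reduce the system to one whose number of servers and service times are bounded in terms of $\varepsilon$ and $\kappa$ alone. One linear program for the reduced system then gives a policy whose mean age of information (AoI) is within a factor $1+\varepsilon$ of the minimum. For tabulated distributions, the running time is a fixed polynomial in the input length times a very large function of $\varepsilon$ and $\kappa$. We also prove that computing the minimum is strongly NP-hard for $\kappa=2$. Thus the dependence on $1/\varepsilon$ cannot be polynomial unless P = NP.

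## I. Introduction

Monitoring and control applications need recent information about remote processes, and one way to provide it is to send updates over several channels in parallel. Freshness is commonly measured by the age of information (AoI), which is the age of the newest sample held by the monitor [1]. In the generate-at-will (GAW) model, the source chooses the sampling instants. When transmissions cannot be interrupted, this choice involves a trade-off, because a server used now may be unavailable when it is needed more.

For one server, the problem is well understood. The zero-wait (ZW) policy, which transmits whenever the server is idle, can be suboptimal, and the mean AoI is minimized by enforcing a minimum spacing between samples [2], [3]. For several servers, the authors of [4] identify optimal and near-optimal queueing disciplines when the arrivals are given. The authors of [5] optimize the choice among heterogeneous servers when one packet is in transit at a time. For concurrent GAW transmissions, the ZW policy on two servers is analyzed in [6]. Freezing, which forbids new samples for some time after each transmission starts, is introduced in [7].

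The closest work is that of Feng, Akar, Chen, and Motani [8]. They obtain the exact AoI distribution of a discrete-time dual-queue system with phase-type service times, a constant freezing time, and a fixed server priority. They find that the benefit of freezing depends strongly on the means, the variances, and the heterogeneity of the servers. They also note that their model cannot reach very large mean service times, and they propose more flexible priority rules as future work.

The underlying design question is how to find the best sampling and server-selection rule for a given set of servers. A direct dynamic program records the elapsed service time of every server. Its size grows with the service times and exponentially with the number of servers. We are not aware of a previous polynomial-time method that comes arbitrarily close to the optimum. Our contributions are as follows.

1. Under the condition $\mathbb E[T_i^3]\le\kappa\,\mathbb E[T_i]^3$, we construct a reduced system whose size depends only on $\kappa$ and the accuracy $\varepsilon$. Its size does not depend on the number of servers, their mean service times, or the ratios of these means.
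2. We convert a solution of the reduced system into a policy within a factor $1+\varepsilon$ of the best causal policy. The comparison includes all freezing rules and all random or state-dependent priorities. For tabulated distributions and fixed $\kappa$, this is an efficient polynomial-time approximation scheme (Theorem 1).
3. We prove that exact minimization is strongly NP-hard, even for $\kappa=2$ and service times with at most three values (Theorem 2). The hard part is staggering servers of equal mean, which is the task that freezing is designed to perform.

The constants in Theorem 1 are far too large for direct implementation. The result concerns the computational complexity of the problem.

Two ingredients come from earlier approximation schemes. Processing adaptive decisions in batches of small total probability is the idea behind block-adaptive policies [9], [10], developed for items that are used once. Treating a few important items individually and the rest in aggregate appears in broadcast scheduling [11] and recharging bandits [12]. Here, servers return after random times that are correlated with their usefulness, and the cost is unbounded. For a related bandit model with random blocking times, a constant-factor guarantee is given in [13].

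Section II describes the model. Section III constructs the reduced system, and Section IV derives the approximation scheme. Section V proves hardness, and Section VI concludes.

## II. System Model and Preliminaries

A source sends updates to a monitor through servers $S_1,\dots,S_n$, which are initially idle. In each slot, the source may start a fresh packet on any set of idle servers. A packet started on $S_i$ in slot $g$ is received in slot $g+T$, where $T\ge1$ is distributed as an integer random variable $T_i$ with mean $m_i$. All service times are independent, and service cannot be interrupted. The source learns of a reception immediately and may reuse the server in the same slot.

A *policy* is any causal, possibly randomized, rule for starting packets. The AoI $\Delta(t)$ is $t$ minus the latest generation time among the packets received by slot $t$. We set $\Delta(t)=t$ before the first reception. For a policy $\pi$ and an integer *cap* $x$, define

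$$A(\pi)=\limsup_{N\to\infty}\frac1N\sum_{t<N}\mathbb E[\Delta(t)],\qquad A_x(\pi)=\limsup_{N\to\infty}\frac1N\sum_{t<N}\mathbb E[\min(\Delta(t),x)].$$

Their infima over all policies are $A^*$ and $A_x^*$. The *rate* of a class of events is the limit superior of their expected number per slot. We omit boundary terms that vanish in these averages.

For an integer $\kappa\ge1$, the system is *$\kappa$-regular* if $\mathbb E[T_i^3]\le\kappa m_i^3$ for every $i$. For example, $\kappa=6$ covers all geometric distributions and all distributions symmetric about their mean, whatever that mean is. The Lyapunov and Paley–Zygmund inequalities give

$$\mathbb E[T_i^2]\le\kappa m_i^2,\qquad \Pr(T_i>m_i/2)\ge\frac1{4\kappa}.\tag{1}$$

By Lorden's inequality [14], the expected number of independent copies of $T$ needed for their sum to exceed $t$ is at most $t/\mathbb E[T]+\mathbb E[T^2]/\mathbb E[T]^2$. Hence, under any policy and conditionally on the past,

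$$\mathbb E[\text{number of starts on }S_i\text{ in the next }t\text{ slots}]\le t/m_i+\kappa.\tag{2}$$

**The scale of the optimum.** A packet is *$x$-useful* if its service time is less than $x$. By (2), such packets have rate at most

$$\nu(x)=\sum_i\frac{\Pr(T_i<x)}{m_i}.$$

Only $x$-useful packets affect $\min(\Delta,x)$, and each does so in fewer than $x$ slots. Therefore, *deleting packets raises the total AoI capped at $x$ by at most $x^2$ per deleted $x$-useful packet.*

Let $a$ be the least positive integer with $a\nu(a)\ge1/2$. We have $a\ge2$ because $\nu(1)=0$, and Markov's inequality gives $a\le\lceil2m_i\rceil$. Slots with $\Delta<a-1$ have rate at most $(a-1)\nu(a-1)<1/2$. Consequently,

$$a\le3\min_i m_i,\qquad A^*\ge(a-1)/2\ge a/4.\tag{3}$$

**Guards.** A server is a *guard* if it follows ZW after an independent initial delay that makes its starts a stationary renewal process. The AoI from a guard $S_i$ alone is at most a variable $Z_i$, the sum of a copy of $T_i$ and an independent backward recurrence time. The recurrence time is less than $u$ with probability

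$$\frac{\mathbb E[\min(T_i,u)]}{m_i}\ge\frac1{m_i}\mathbb E\Big[\frac{uT_i}{u+T_i}\Big]\ge\frac{u}{u+\kappa m_i}.$$

The last step is Jensen's inequality under the size-biased law. For positive integers $y,u$, it follows that

$$\Pr(Z_i<y+u)\ge\Pr(T_i\le y)\frac{u}{u+\kappa m_i},\qquad \mathbb E[Z_i]\le2\kappa m_i.\tag{4}$$

For a set $G$ of guards, write $Z_G=\min_{i\in G}Z_i$, with $Z_\emptyset=\infty$.

**Emulation.** We will build new policies by letting the source maintain a *virtual run* of an old policy. A virtual packet is either *backed* by a real transmission or is a *ghost*, whose service time the source draws privately. Ghosts deliver nothing to the real monitor. In every construction, the virtual run has exactly the law of a true run of the old policy, so (2) applies to it. We write $\Delta$ for the virtual AoI and $\Delta'$ for the real AoI.

## III. Construction of a Reduced System

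Fix $\varepsilon\in(0,1)$ and a $\kappa$-regular system. A *constant* is a quantity bounded by a computable function of $\varepsilon$ and $\kappa$. We first cap the AoI, then coarsen time, and finally reduce the number of servers.

### A. Capping the AoI

**Lemma 1.** *One can construct a constant $M$ and a cap $x$ with $a-1\le x\le Ma$ and $\nu(x)\le M/a$, such that every policy $\pi$ can be converted into a policy $\pi'$ with*

$$A(\pi')\le(1+\varepsilon)A_x(\pi)+5\varepsilon a.$$

*Proof.* We first find a cap $L\ge a$, with $L/a$ bounded by a constant, and a conversion satisfying

$$A(\pi')\le(1+\varepsilon)A_L(\pi)+\varepsilon a.\tag{5}$$

Let $S_1$ have the smallest mean. We choose a small $p$ and then a large $C$, both depending only on $\varepsilon$ and $\kappa$.

*Case 1: $m_1\ge Ca$.* Set $L=\lceil a/p^2\rceil$ and take $C\ge\max(4,2L/a)$. The guard set $G$ contains $S_1$ and contains each other server independently with probability $p$. Emulate $\pi$ with ghosts on the guards and backed packets elsewhere. The virtual run is independent of $G$, and

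$$\Delta'\le\min(\Delta',L)+(Z_G-L)^+.$$

Put $b=8\kappa a/p$. Since $\sum_{i\ne1}\Pr(T_i<a)/m_i\ge1/(4a)$, inequality (4) gives

$$\Pr(Z_G\ge a+u)\le\Pr(Z_1\ge u)\,e^{-\min(u,m_1)/b}.$$

Summing over $u>L-a$ yields

$$\mathbb E[(Z_G-L)^+]\le b\,e^{-(L-a)/b}+2\kappa m_1e^{-m_1/b}.\tag{6}$$

For $y\le L\le t$, let $D_y(t)$ count the servers with a virtual packet generated and received within $(t-y,t]$. The event $\Delta'(t)\ge y$ requires all these servers to be guards. Thus

$$\Pr(\Delta'(t)\ge y)\le\Pr(\Delta(t)\ge y)+p\Pr(D_y(t)\le2)+p^3+\Pr(S_1\text{ is counted}).\tag{7}$$

The last term has time average at most $L/m_1$.

Choose an integer $r=O(\kappa\log(1/p))$ with $2(1-1/(4\kappa))^{r-1}\le p^2$. Place $2r$ disjoint windows of length $\lfloor y/2r\rfloor$ in $(t-y,t]$. Suppose that each window contains a complete virtual transmission and that $D_y(t)\le2$. Then one of the first two servers to deliver a packet generated after $t-y$ has its next $r-1$ service times below $L\le m_1/2$. By (1), this has probability at most $p^2$.

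A window with no complete transmission ends with $\Delta\ge\lfloor y/2r\rfloor$. Each value of $\lfloor y/2r\rfloor$ occurs for at most $2r$ values of $y$. A union bound therefore shows that $\sum_{y\le L}\Pr(D_y(t)\le2)$ has time average at most $Lp^2+4r^2(1+A_L(\pi))$. Summing (7) over $y$ gives

$$A_L(\pi')\le A_L(\pi)+4pr^2\big(1+A_L(\pi)\big)+2p^3L+L^2/m_1.$$

Together with (6), this proves (5) when $p$ is small enough and $C$ is then large enough.

*Case 2: $m_1<Ca$.* Emulate $\pi$ with all packets backed, except during *rescues*. Let $e(t)$ be the latest slot up to $t$ in which a rescue ended, initially $0$. Put $V(t)=\min(\Delta(t),t-e(t))$. A rescue begins when $V$ reaches $L$. The source waits until $S_1$ is idle and sends a fresh packet on it, and the rescue ends when that packet is received. Virtual packets started on $S_1$ during the rescue are ghosts.

Let $R_j$ and $Y_j$ be the waiting time and service time of rescue $j$, with $Y_0=0$. Between rescues $j$ and $j+1$, we have $V\le\min(\Delta,L)$. If $\Delta(t)\le t-e(t)$, the freshest received virtual packet is backed, so $\Delta'(t)\le V(t)$. Otherwise $\Delta'(t)\le V(t)+Y_j$, and this alternative occurs in at most $L$ slots. During rescue $j$, the real AoI is at most $L+Y_{j-1}+R_j+Y_j$. The total excess of $\Delta'$ over $\min(\Delta,L)$ is therefore

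$$O\Big(\sum_j\big[L(R_j+Y_j)+R_j^2+Y_j^2\big]\Big).$$

Before each rescue, $V$ passes through all of $1,\dots,L$, so rescues have rate at most $2A_L(\pi)/L^2$. Fix $\theta\in(0,1)$. If $R_j>\theta L$, then $R_j$ is at most the service time of the packet blocking $S_1$. Each packet blocks at most one rescue. By (2) and Wald's identity, the excess per slot is at most an absolute constant times

$$A_L(\pi)\Big(\theta+\frac{m_1}L+\frac{\kappa m_1^2}{L^2}\Big)+\frac1{m_1}\mathbb E\big[(LT_1+T_1^2)\mathbf 1\{T_1>\theta L\}\big].$$

The third-moment condition bounds the last term by $2\kappa m_1^2/(\theta^2L)$. Taking $\theta$ small and then $L/a$ large proves (5).

*Lowering the cap.* Let $M\ge L/a$ be a large constant, and let $x$ be the largest integer at most $L$ with $\nu(x)\le M/a$. Since $\nu(a-1)\le1/a$, we have $x\ge a-1$. If $x=L$, we are done.

Otherwise, $\sum_i\Pr(T_i\le x)/m_i>M/a$. Make each server a guard independently with probability $q=\varepsilon a/L$, and emulate $\pi$ with ghosts on the guards. The freshest received virtual packet is a ghost with probability $q$. Hence

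$$\mathbb E[\min(\Delta',L)]\le\mathbb E[\min(\Delta,x)]+qx+\sum_{u=1}^{L-x}\Pr(Z_G\ge x+u).$$

By (3) and (4), the summand is at most $\exp(-quM/(3L+\kappa a))$. The sum is thus at most $(3L+\kappa a)/(qM)$, which is at most $\varepsilon a$ for large $M$. The new policy has $A_L\le A_x(\pi)+2\varepsilon a$. Applying (5) to it completes the proof. ∎

### B. Coarsening Time

For an integer $\delta\ge1$, the *coarse system* has service times $\lceil T_i/\delta\rceil$, measured in *frames* of $\delta$ slots. Its cap is $\ell=\lfloor x/\delta\rfloor$, and we mark its quantities with a tilde. Any coarse policy can be run in the original system, where it satisfies

$$A_x(\pi)\le\delta\tilde A_\ell(\pi)+\delta-1.\tag{8}$$

The converse is harder, because an original policy may react to many acknowledgments within one frame.

**Lemma 2.** *One can choose $\delta\le a$, with $\delta-1\le\varepsilon a$, so that $\ell$ is bounded by a constant and*

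$$\tilde\nu(\ell)\le M,\qquad\mathbb E[\tilde T_i^2]\le4\kappa\tilde m_i^2,\qquad\delta\tilde A_\ell^*\le A_x^*+\varepsilon a.$$

*Proof.* Let $r$ be a large integer. Implied constants in this proof depend only on $M$ and $\kappa$. If $a<r^{2r+2}$, take $\delta=1$, and there is nothing to prove.

Otherwise, put $\delta_j=\lfloor a/r^{2j}\rfloor$. The $r$ intervals $(\delta_j,r^2\delta_j]$, for $2\le j\le r+1$, are disjoint and lie below $x$. We can therefore choose $\delta=\delta_j$ so that, with $\tau=r^2\delta$,

$$\sum_i\frac{\Pr(\delta<T_i\le\tau)}{m_i}\le\frac{M}{ra}.\tag{9}$$

Now $a/(2r^{2r+2})\le\delta\le a/r^4$, so $\ell$ is bounded and $\tilde\nu(\ell)\le\delta\nu(x)\le M$. The moment bound follows from $T_i/\delta\le\tilde T_i\le T_i/\delta+1$ and $\delta\le m_i$.

It remains to emulate an arbitrary original policy $\pi$ in the coarse system. When a coarse transmission ends, the source can sample $T_i$ conditionally on $\lceil T_i/\delta\rceil$. We may thus assume that the unrounded service time is revealed at that moment.

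*The emulation.* Fix the random seed of $\pi$. Order virtual packets by starting slot, breaking ties by server index. Divide virtual time into *cells* of $\sigma=r\delta$ slots. The source processes each cell in a number of *rounds*, each lasting one frame, and then rests for $r+1$ frames.

Call a virtual service time *short*, *middle*, or *long* according as it lies in $[1,\delta]$, $(\delta,\tau]$, or $(\tau,\infty)$. Give a packet on $S_i$ the weight $\Pr(T_i<x)$. Each round extends a *committed* initial segment of the virtual packet sequence, as follows.

1. Continue the virtual run tentatively to the end of the cell, assuming that all new packets are long. If there is no new packet, the cell is finished and no frame is spent. Otherwise, select the longest initial segment of new packets whose total weight, excluding the first packet, is at most $1/r$. The selected packets use distinct servers.
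2. Give each selected packet a *draw*. If its server is really idle, transmit on it and let the draw be the real service time. Otherwise, draw privately.
3. After one frame, label a packet short if its draw is at most $\delta$. Label each remaining packet middle with probability $\Pr(T_i\le\tau\mid T_i>\delta)$, using an independent coin, and long otherwise. Commit the packets up to and including the first that is not long, or all of them if all are long.
4. A committed short packet uses its draw as its virtual service time. So does a committed long packet whose draw exceeds $\tau$. Every other committed packet uses a private sample conditioned on its label.

Each committed service time has the correct law and is independent of the earlier ones. Hence the committed packets form a true run of $\pi$. A real packet is *stray* if it is uncommitted or labeled middle. Every other real packet backs its virtual packet.

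Step 1 is causal. A long packet from cell $c$ cannot finish in cell $c'$ if $c'-c<r$. If $c'-c\ge r$, its draw has already been observed for at least $(c'-c)(r+1)\ge(c'-c+1)r$ frames. This determines whether and when it finishes in cell $c'$.

The same bound shows that a backed long packet finishing in cell $c'$ is really received before that cell is processed. A backed short packet is received by the end of its own round. Consequently, only a stray can make a selected server unavailable.

*Lost packets.* A stray on $S_i$ with draw $T$ blocks at most $T+\sigma$ virtual slots. By (2), its expected number of resulting $x$-useful ghosts is at most

$$(T/m_i+2\kappa)\Pr(T_i<x).$$

The draw of an uncommitted packet is independent of its being uncommitted. Such packets have total weight at most $1/r$ in a round. They arise only when a packet that is not long is committed, which happens at rate at most $\nu(x)\le M/a$.

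Committed middle packets have rate at most $M/(ra)$ by (9), and their draws have mean at most $4\kappa m_i$ by (1). Including the middle packets themselves, $x$-useful ghosts therefore have rate $O(1/(ra))$. Deleting them raises the capped AoI by $O(x^2/(ra))=O(a/r)$ per virtual slot.

*Added time.* Each round exhausts its cell, commits a packet that is not long, or stops at the weight limit. In the last case, its packets other than the first, together with the first packet of the next round, have weight greater than $1/r$. These sets are disjoint for different rounds. Rounds thus have rate at most $1/\sigma+(1+r)\nu(x)$, and they occupy $O(1/r)$ real slots per virtual slot.

Let $y(t)$ be the virtual AoI counting only backed packets. Let $N_c$ be the number of rounds in cells $c-\lceil x/\sigma\rceil-1,\dots,c$. For every slot $t$ of cell $c$ with $y(t)<x$, the real AoI during the rest frames of $c$, expressed in slots, is at most

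$$(1+1/r)\big(y(t)+2\sigma\big)+\delta N_c.$$

Each round contributes to at most $x/\sigma+3$ of the counts $N_c$. During a round, the capped AoI is at most $x$. Finally, real time is at least as long as virtual time. Summing over cells gives

$$\delta\tilde A_\ell^*\le A_x(\pi)+O(a/r).$$

Choosing $r$ large completes the proof. ∎

### C. Reducing the Number of Servers

We now work in the coarse system. We drop the tildes, call frames slots, and rename $4\kappa$ as $\kappa$. Thus (1), (2), and $\nu(\ell)\le M$ hold. Implied constants in this subsection depend only on $\ell$, $M$, and $\kappa$.

Put $f_i=\Pr(T_i<\ell)$ and discard servers with $f_i=0$. Let $1/\theta\ge2$ be an integer. For an integer $H\ge2\ell$, define in order

$$R=\frac{H^3}\theta,\quad B=\frac R\theta,\quad\beta=\frac\theta{BH},\quad K=2\Big(1+\frac1\beta\Big)^{\ell+B},\quad\eta=\frac{\theta^2}{K^2BH},$$

$$U=\frac1{\theta\eta},\quad K'=K+(1+U)^\ell,\quad J=\frac{K'^2U}{\eta\theta^2},\quad W=J(B+R),\quad H^+=2WU.$$

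Iterating $H\mapsto H^+$ from $H=2\ell$ gives disjoint intervals $(H,H^+)$. Among the first $1/\theta$ of them, choose one with

$$\sum_{i:\,H<m_i<H^+}f_i/m_i\le\theta M.$$

Discard the servers whose means lie in this interval. Replacing their packets by ghosts shows that $A_\ell^*$ increases by $O(\theta)$.

A remaining server is *fast* if $m_i\le H$ and *slow* if $m_i\ge H^+$. It is *light* if $f_i\le\eta$ and *heavy* otherwise. The sum of $f_i$ over fast servers is at most $MH$, so there are at most $MH/\eta$ fast heavy servers. These are kept individually. The others are grouped into *pools*.

- A light server has *size* $s_i=f_i$ and *profile* $\rho_i(d)=\Pr(T_i=d)/f_i$, for $d<\ell$. Light servers share a pool if they have the same speed class and the same values $\lfloor\rho_i(d)/\beta\rfloor$. Fast ones must also have the same values $\lfloor\Pr(T_i>d)/\beta\rfloor$ for $1\le d\le B$.
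- A slow heavy server has size $s_i=1$. These servers share a pool if they have the same values $\lfloor Uh_i(d)\rfloor$ for $d<\ell$, where $h_i(d)=\Pr(T_i=d\mid T_i\ge d)$.

There are at most $K$ light pools and at most $K'$ pools in all. The *capacity* $w$ of a pool is $\sum s_i$ if it is fast and $\sum s_i/m_i$ if it is slow. Capacities sum to at most $MH$ over fast pools, $M$ over slow light pools, and $M/\eta$ over all slow pools.

For each pool, choose a member $S_i$ and define a *prototype*.

- For a fast light pool, mix the law of $T_i$ with its law conditioned on $T_i<\ell$, so that $\Pr(T<\ell)=\eta$. Then replace $T$ by $\min(T,B+1)$. The mixing probability is at most $\eta$.
- For a slow light pool, put mass $\eta\rho_i(d)$ at each $d<\ell$ and the remaining mass at $4\kappa H^+$.
- For a slow heavy pool, keep the masses at $d<\ell$ and move the remaining mass to $4\kappa H^+$.

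Light prototypes have size $\eta$, and heavy prototypes have size $1$. By (1) and $\eta\le1/2$, slow prototypes have mean at least $H^+$.

The *reduced system* replaces each pool by as many copies of its prototype as its capacity allows. Capacity falls by at most $\eta$ in a fast pool and by at most $1/H^+$ in a slow pool. Each fast heavy server is retained, with service time $\min(T_i,B+1)$. The number of servers and all service times are now bounded in terms of $\ell,M,\kappa,\theta$.

The reduced system is a finite Markov decision process. Its state consists of the AoI capped at $\ell$ and the elapsed service times. Let $v$ be the minimum expected capped AoI over its stationary state–action distributions. This is a linear program.

**Lemma 3.** *We have $v\le A_\ell^*+O(\theta)$. An optimal solution of the linear program gives a policy $\pi$ for the coarse system with $A_\ell(\pi)\le v+O(\theta)$.*

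*Proof.* We show that each of the two systems can emulate the other at an extra cost of $O(\theta)$.

Divide real time into *blocks* of $B$ slots, each followed by a pause of $R$ slots. An *epoch* consists of $J$ blocks and their pauses, so it has $W$ slots. Each block emulates a new, independent piece of a virtual run.

When the coarse system is virtual, take any policy $\pi_0$. Begin the piece at a uniformly random time in $\{0,\dots,N-1\}$, simulating the earlier history privately. For large $N$, the expected capped AoI per slot of the piece is at most $A_\ell(\pi_0)+\theta$. When the reduced system is virtual, use the stationary run defined by the linear program, whose cost is $v$. In both cases, (2) lets us ensure that

$$\mathbb E[\text{virtual starts on }S_i\text{ in a block}]\le(1+1/U)B/m_i.\tag{10}$$

Virtual packets that predate the piece are ghosts. The pauses and the first $\ell$ slots of each block contribute $O((R+\ell)/B)=O(\theta)$ to the average cost. It remains to show that useful deliveries are missed at rate $O(\theta)$.

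*Fast heavy servers.* Fast servers start no packets during pauses. A real fast server is therefore busy at the beginning of a block with probability at most

$$\sum_{d>R}\Pr(T>d)\le\kappa H^2/R=\kappa\theta/H.\tag{11}$$

If a fast heavy server is idle at that time, it copies its virtual counterpart throughout the block. Otherwise, its virtual packets in that block are ghosts. The resulting rate of missed deliveries is at most $MH\cdot\kappa\theta/H=O(\theta)$.

*Matching within a pool.* Suppose that in one slot the virtual run starts a set $X$ of pool members with total size $u$. The source starts an inclusion-maximal set $X'$ of available real members with total size $u'\le u$. In a fast pool, available means idle. Availability in slow pools is defined below.

Only the first completion in such a batch matters to the monitor. Its hazard is $h_X(d)=1-\prod_{i\in X}(1-h_i(d))$. While $d<\ell$ and neither batch has had a completion, couple their first-completion indicators maximally in each slot. The source does this by observing the real indicator and randomizing the virtual one. It then draws the set of completing virtual members from the correct conditional law. All later virtual completions of the batch are drawn privately.

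This coupling is causal and preserves the law of the virtual run. The probability that a useful virtual completion precedes the first real one is at most

$$\sum_{d<\ell}\big(h_X(d)-h_{X'}(d)\big)^+=\begin{cases}O(u-u'+\beta u),&\text{light pool},\\ O(u-u'+u/U),&\text{heavy pool}.\end{cases}\tag{12}$$

For a light pool, this follows from $-\log(1-h_i(d))=s_i(\rho(d)+O(\beta))$, where $\rho$ is the prototype's profile. For a heavy pool, pair $u'$ members of $X$ with those of $X'$.

By (10) and the capacity bounds, the terms $\beta u$ and $u/U$ sum to $O(\theta)$ per slot in expectation. We next bound the *shortfall* $u-u'$. Write $w$ and $w'$ for the virtual and real capacities of a pool.

*Fast light pools.* Let $b_t$ and $b_t'$ be the total sizes of the virtual and real packets started earlier in the current block and still in service at $t$. Let $b^\circ$ be the total size of the real servers that were busy when the block began. Virtual feasibility gives $u\le w-b_t$. The idle real servers have total size at least $w'-b^\circ-b_t'$. Hence

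$$u-u'\le\eta+|w-w'|+b^\circ+(b_t'-b_t)^+.$$

In $b_t$ and $b_t'$, replace the indicator that a packet started at $g$ is still in service by its probability $\Pr(T_i>t-g)$. Each service time is independent of the decision to start the packet and of the service times of earlier packets. The replacement errors are therefore orthogonal, and each of the two total errors has second moment at most $\eta Bw$.

After replacement, the real sum exceeds the virtual sum by at most $2\beta Bw$. Indeed, $u'\le u\le w$ in every slot, and the survival probabilities differ by at most $2\beta$. Thus

$$\mathbb E[u-u']\le2\eta+\mathbb E[b^\circ]+2\beta Bw+2\sqrt{\eta Bw}.$$

By (11), the sum over fast pools is at most

$$2K\eta+\kappa M\theta+2\beta BMH+2K\sqrt{\eta BMH}=O(\theta).$$

*Slow pools.* At the start of each epoch, a slow pool has a *stock* of idle servers. A server is available if it belongs to the stock and has not yet been used in the epoch. Unused members of the stock are started in the epoch's last slot. A server started in epoch $j$ with service time $T$ next enters the stock in epoch $j+1+\lceil T/W\rceil$, by which time it is idle.

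The entry epochs of different servers are independent renewal sequences, regardless of when the servers are used within an epoch. We randomize the first entries to make these sequences stationary. The mean cycle of $S_i$ lies between $m_i/W$ and $2+m_i/W$. Since $m_i\ge2WU$ and $s_i\le1$, the total size $Y$ of the stock satisfies

$$\mathbb E[Y]\ge(1-1/U)Ww',\qquad\operatorname{Var}(Y)\le Ww'.$$

As an exception to the matching rule, slow batches with $u>U$ are treated entirely as ghosts. By (10) and Markov's inequality, they have total rate at most $2M/(\eta U)=O(\theta)$. Each accounts for at most one missed first completion.

Let $D$ be the total size of the pool's other virtual batches in an epoch. It is a sum of $J$ independent terms, each at most $BU$. By (10),

$$\mathbb E[D]\le(1+1/U)Ww,\qquad\operatorname{Var}(D)\le2BUWw.$$

If matching exhausts the stock, the total shortfall of these batches is $D-Y$. Otherwise, each shortfall is below $\eta$ in a light pool and is zero in a heavy pool. Moreover,

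$$\frac{\mathbb E[(D-Y)^+]}W\le\frac{2w}U+\frac1{H^+}+\sqrt{\frac{2BUw}W}+\sqrt{\frac{w'}W}.$$

The expected shortfall per slot, summed over slow pools, is consequently at most

$$K\eta+\frac{2M}{\eta U}+\frac{K'}{H^+}+O\Big(K'\sqrt{\frac U{\eta J}}\Big)=O(\theta).$$

By (12), useful deliveries are missed at rate $O(\theta)$, and each costs at most $\ell^2$. This proves the emulation bound in both directions.

With the reduced system as the virtual one, we obtain the policy in the lemma. With the coarse system as the virtual one, we obtain a reduced-system policy of cost at most $A_\ell(\pi_0)+O(\theta)$. Every limit point of that policy's expected state–action frequencies is feasible for the linear program. Hence $v\le A_\ell(\pi_0)+O(\theta)$ for every $\pi_0$. ∎

## IV. Near-Optimal Policies for Multi-Queue Status Update Systems

We return to the original system. It is *tabulated* if each service time has finite support and its probabilities are listed as rational numbers, from $1$ up to its largest value.

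**Theorem 1.** *There is a computable function $\Psi$ with the following property. For every $\varepsilon\in(0,1)$ and every $\kappa$-regular system, one can construct a causal policy $\pi$ and a number $\hat A$ such that*

$$A(\pi)\le(1+\varepsilon)A^*,\qquad|\hat A-A^*|\le\varepsilon A^*.$$

*The construction solves one linear program, for a system with at most $\Psi(\varepsilon,\kappa)$ servers and service times at most $\Psi(\varepsilon,\kappa)$. For a tabulated system of input length $\Lambda$, it takes deterministic time $\Psi(\varepsilon,\kappa)\Lambda^{O(1)}$, where the exponent is absolute. The same bound holds for the expected computation time of $\pi$ in each slot.*

*Proof.* Apply Lemmas 1 and 2. Then apply Lemma 3 with $\theta$ small enough that both of its $O(\theta)$ terms are at most $\varepsilon$. Put $\hat A=\delta v$. Since $\delta\le a$,

$$\hat A\le\delta\tilde A_\ell^*+\varepsilon a\le A_x^*+2\varepsilon a\le A^*+2\varepsilon a.$$

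Run the policy from Lemma 3 in the original system using (8), and apply the conversion of Lemma 1. The resulting policy satisfies

$$A^*\le A(\pi)\le(1+\varepsilon)(\hat A+2\varepsilon a)+5\varepsilon a.$$

By (3), $a\le4A^*$. Dividing $\varepsilon$ by an absolute constant gives both guarantees.

All constants in Section III are effective. For tabulated inputs, the quantities $a,x,\delta,H$, the pools, and the prototypes are found by rational arithmetic on the tables. The linear program has bounded dimensions and rational coefficients of polynomial length. In each slot, the policy updates bounded counters, selects batches greedily, and tosses coins with rational probabilities of polynomial length. The emulation in Lemma 2, and the emulation of the coarse system by the reduced system, are used only in the analysis. ∎

## V. Hardness of Exact Minimization

Freezing helps by spreading out transmissions that would otherwise be close together. The next result shows that finding the best staggering is already hard.

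**Theorem 2.** *Given a tabulated system and a rational number $\alpha$, deciding whether $A^*\le\alpha$ is strongly NP-hard. This holds for $2$-regular systems in which every service time takes at most three values. Unless P = NP, no deterministic algorithm approximates $A^*$ for these systems to relative error $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.*

*Proof.* We reduce from 3-Partition [15]. The input consists of positive integers $z_1,\dots,z_{3Q}$ with sum $P=Qb$, each strictly between $b/4$ and $b/2$. The question is whether they can be divided into $Q$ groups of sum $b$. This problem is NP-complete even when the integers are written in unary.

For a small $\omega>0$, put $p_i=\omega z_i$. Create $3Q$ *main* servers with

$$\Pr(T_i=Q)=p_i,\qquad\Pr(T_i=2Q)=\tfrac12-2p_i,\qquad\Pr(T_i=3Q)=\tfrac12+p_i.$$

Each has mean $5Q/2$. Add $Q+1$ servers with constant service time $Q+1$. The system is $2$-regular because $(6/5)^3<2$.

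For $t>Q$, the AoI equals $Q$ if a packet started at $t-Q$ has service time $Q$. Otherwise, it is at least $Q+1$, with equality when the added servers are used in rotation, one per slot. Let $\xi_i(t)$ indicate a start on main server $i$. Then $A^*$ is $Q+1$ minus the supremum over policies of the lower long-run mean of

$$\phi(t)=1-\prod_i\big(1-p_i\xi_i(t)\big).$$

Put $c(t)=\sum_{i<j}z_iz_j\xi_i(t)\xi_j(t)$, so that $c(t)\le P^2$. The Bonferroni inequalities give

$$0\le\phi(t)-\omega\sum_iz_i\xi_i(t)+\omega^2c(t)\le\omega^3P^3.\tag{13}$$

Under ZW, the starts of a main server stay in one residue class modulo $Q$, which we call its *phase*. Along that class, its residual service time is a three-state Markov chain. For $p_i\le1/8$, the service times $2Q$ and $3Q$ each have probability at least $1/4$. The start probability therefore converges to $2/5$ geometrically, uniformly in $p_i$ and the initial state.

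By independence, there is an absolute integer constant $C_0\ge1$ such that, under ZW from any state and over any $N$ slots,

$$\Big|\sum_t\mathbb E[c(t)]-\frac{4N}{25Q}\sum_{\substack{i<j\\\text{same phase}}}z_iz_j\Big|\le C_0P^2.\tag{14}$$

If the phases carry total weights $b_1,\dots,b_Q$, the inner sum is $\frac12(\sum_k b_k^2-\sum_i z_i^2)$. It equals

$$\Gamma=\tfrac12\Big(Qb^2-\sum_iz_i^2\Big)$$

for a balanced partition, and it is at least $\Gamma+1$ otherwise. Set

$$N=25C_0QP^2,\qquad\omega=\frac1{25QNP^3},\qquad g=\frac{2\omega P}{5Q}-\frac{4\omega^2\Gamma}{25Q}.$$

Suppose that a balanced partition exists. Start its groups in distinct phases and then use ZW. By (13) and (14), $A^*\le Q+1-g$.

Now suppose that no balanced partition exists, and consider any policy over a long horizon. Let $I$ be the expected number of main servers left idle per slot. Wald's identity and $z_i\ge1$ show that the mean of $\sum_i z_i\xi_i$ is at most $2(P-I)/(5Q)$, up to a vanishing term.

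Divide the horizon into blocks of $N$ slots. In each block, couple the policy with ZW started from the same state, using the same service times. The main servers behave identically in the two runs unless the policy leaves one of them idle. The probability of this event is at most the expected number of idle server-slots in the block. By (14), the mean of $c$ is at least

$$\frac{4(\Gamma+1)}{25Q}-\frac{C_0P^2}N-NP^2I.$$

By (13), the mean of $\phi$ is therefore at most

$$g-\frac{3\omega^2}{25Q}-\omega I\Big(\frac2{5Q}-\omega NP^2\Big)+\omega^3P^3\le g-\frac{2\omega^2}{25Q}.$$

Thus $A^*\ge Q+1-g+2\omega^2/(25Q)$.

Take $\alpha=Q+1-g$. All service times, numerators, and denominators are polynomially bounded in the unary input, which proves strong NP-hardness. Since $A^*\le Q+1$, the relative gap between the two cases is at least an inverse polynomial. An approximation algorithm polynomial in $1/\varepsilon$ would distinguish them. ∎

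The policy used for a balanced partition delays each main server once and then follows ZW. Hardness therefore persists for every policy class that contains the staggered ZW policies.

## VI. Conclusions

We studied the joint choice of sampling times and servers in a discrete-time GAW system with heterogeneous non-preemptive servers. When the normalized third moments of the service times are bounded, the minimum mean AoI can be approached within any fixed factor $1+\varepsilon$ by solving a system of bounded size. Only a bounded number of servers need individual treatment, and the others enter the optimization through the capacities of their pools. For tabulated distributions, this gives an efficient polynomial-time approximation scheme, while strong NP-hardness rules out a fully polynomial one unless P = NP.

Our bound $\Psi$ is a tower of exponentials, because the construction iterates $H\mapsto H^+$. Obtaining a practical dependence on $\varepsilon$ remains open. We also do not know whether the moment condition can be removed, or whether exact minimization remains hard for identical servers.

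## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[2] R. D. Yates, "Lazy is timely: Status updates by an energy harvesting source," in *Proc. IEEE ISIT*, 2015.

[3] Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, "Update or wait: How to keep your data fresh," *IEEE Trans. Inf. Theory*, vol. 63, no. 11, pp. 7492–7508, 2017.

[4] A. M. Bedewy, Y. Sun, and N. B. Shroff, "Minimizing the age of information through queues," *IEEE Trans. Inf. Theory*, 2019, arXiv:1709.04956.

[5] N. Akar, I. Cosandal, and S. Ulukus, "Age of information with age-dependent server selection," arXiv:2512.18457, 2025.

[6] Z. Chen, D. Deng, H. H. Yang, N. Pappas, L. Hu, Y. Jia, M. Wang, and T. Q. S. Quek, "Analysis of age of information in dual updating systems," *IEEE Trans. Wireless Commun.*, vol. 22, no. 11, pp. 8003–8019, 2023.

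[7] N. Akar and S. Ulukus, "Age of information in a single-source generate-at-will dual-server status update system," *IEEE Trans. Commun.*, 2025, arXiv:2404.01229.

[8] Y. Feng, N. Akar, Z. Chen, and M. Motani, "Absorbing Markov chain-based analysis of age of information in discrete-time dual-queue systems," arXiv:2509.23360, 2025.

[9] A. Bhalgat, A. Goel, and S. Khanna, "Improved approximation results for stochastic knapsack problems," in *Proc. ACM-SIAM SODA*, 2011.

[10] H. Fu, J. Li, and P. Xu, "A PTAS for a class of stochastic dynamic programs," in *Proc. ICALP*, 2018, arXiv:1805.07742.

[11] C. Kenyon, N. Schabanel, and N. Young, "Polynomial-time approximation scheme for data broadcast," in *Proc. ACM STOC*, 2000.

[12] N. Immorlica and R. Kleinberg, "Recharging bandits," in *Proc. IEEE FOCS*, 2018.

[13] A. Atsidakou, O. Papadigenopoulos, S. Basu, C. Caramanis, and S. Shakkottai, "Combinatorial blocking bandits with stochastic delays," in *Proc. ICML*, 2021, arXiv:2105.10625.

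[14] G. Lorden, "On excess over the boundary," *Ann. Math. Statist.*, vol. 41, no. 2, pp. 520–527, 1970.

[15] M. R. Garey and D. S. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman, 1979.
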